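\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Sharp Memory-Independent Communication Bounds for Strassen's and Other Recursive Matrix Multiplication Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballard, Demmel, Holtz, Lipshitz and Schwartz showed that a load-balanced execution of Strassen's computation graph on $P$ processors, without recomputation, makes some processor communicate $\Omega(n^2/P^{2/\omega_0})$ words. We find the best constant in this bound, and the correct exponent for every other recursive square scheme. Our model fixes the multiplications, allows the linear combinations to be formed in any way, and starts and ends with evenly distributed data.

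For Strassen's scheme, counting words sent plus words received, the best leading constant is $6$ when the multiplications are perfectly balanced. It is $3\cdot2^{2/\omega_0}\approx4.92$ when any imbalance and any recomputation are allowed. These constants are attained when $P\le n$ and $P$, respectively $P/2$, is a power of $7$.

For an arbitrary scheme, with no product computed twice and $P$ large, we give a formula $\Phi$ such that the optimal cost lies between $\Omega(\Phi)$ and $O(P^\eps\Phi)$. The upper bound uses asymptotically optimal arithmetic. The formula determines the perfect strong scaling range up to factors $n^\eps$. It also shows that for some schemes the cost $n^2/P^{2/\omega_0}$ can be beaten by a power of $P$.
\end{abstract}

\noindent{\bf ACM Classification Keywords}: F.2.1

\section{Introduction}

The memory-independent lower bound of Ballard, Demmel, Holtz, Lipshitz and Schwartz \cite{BDHLS} states that a load-balanced parallel execution of Strassen's algorithm without recomputation communicates $\Omega(n^2/P^{2/\omega_0})$ words, where $\omega_0=\log_27$. They indicate the same bound, with the appropriate $\omega_0$, for Strassen-like algorithms with a connected decoding graph. The CAPS algorithm \cite{CAPS} uses $12n^2/P^{2/\omega_0}-12n^2/P$ words, so the order is right. This leaves two questions. What is the constant? And does the bound come from the multiplications of a scheme, or only from the usual way of arranging its additions?

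Later work reaches more Strassen-like algorithms \cite{SHS} and permits recomputation \cite{BD,NS}. These bounds concern a fixed computation graph and do not give sharp constants. Sharp constants are known for classical multiplication \cite{ABGKR}. Solomonik, Demmel and Hoefler \cite{SDH} introduced a model in which only the multiplications are fixed, and Ju, Zhang and Solomonik \cite{JZS} gave lower bounds in it for general recursive bilinear algorithms. Their bounds are not tight in general. For Strassen's scheme their leading term has order $(n^{\omega_0}/P)^{\log_32}$.

We answer both questions in a model of this second kind, for evenly distributed inputs and outputs. For Strassen's scheme we prove that if each processor performs at most $\beta n^{\omega_0}/P$ multiplications, then some processor sends or receives at least
\[
6\,\beta^{2/\omega_0-1}\,\frac{n^2}{P^{2/\omega_0}}-O\!\left(\left\lceil\frac{n^2}{P}\right\rceil\right)
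\]
words, even with recomputation. The value at $\beta=2$ is a lower bound with no restriction on the load at all. The bound is attained up to $O(n^2/P)$ when $1\le\beta\le2$, $P\le n$ and $P/\beta$ is a power of $7$. The last condition is not an artifact: the constant is strictly larger when $\log_7(P/\beta)$ stays away from the integers.

For an arbitrary square scheme, with no product computed twice, we determine the optimal cost up to a factor $P^\eps$. It is given by a function $\Phi(n,P)$ that depends only on the linear dependencies in the base case. It always lies between $n^2/P^\theta$, for some $\theta<1$, and $n^2/P^{2/\omega_0}$. An inequality on the base case decides whether the upper value is the truth. The inequality holds for the classical scheme and for Strassen's. It fails for every subcubic scheme that repeats a factor in each of its three families of factors. For such a scheme, rearranging the additions saves a power of $P$, and the perfect strong scaling range of an optimal implementation is shorter than the one in \cite{BDHLS}.

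The general result is an analogue of the duality between H\"older--Brascamp--Lieb inequalities and tilings for loop nests \cite{CDKSY,DR}. Ranks replace the sizes of projections, and the tiles come from the covering argument of rate--distortion theory \cite{Berger,CK}.

Section~\ref{sec:LB} defines the model and proves the lower bounds. Section~\ref{sec:UB} gives the matching algorithms. Section~\ref{sec:scaling} draws the consequences for strong scaling, and Section~\ref{sec:ext} discusses extensions. Table~\ref{tbl} collects the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}\hline
 & Strassen, perfect balance & Strassen, any load & Any scheme\\ \hline
Recomputation of products & excluded by the balance & allowed & not allowed\\ \hline
Lower bound & $6\,n^2/P^{2/\omega_0}$ & $3\cdot2^{2/\omega_0}n^2/P^{2/\omega_0}$ & $\Omega(\Phi)$\\ \hline
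Upper bound & the same & the same & $O(P^\eps\Phi)$\\ \hline
Upper bound holds for & $P=7^\ell\le n$ & $P=2\cdot7^\ell\le n$ & $P\le n^{\omega_0}$\\ \hline
\end{tabular}
\caption{Words sent plus received by the busiest processor, for evenly distributed data, arbitrary additions and large $P$. The Strassen columns omit terms $O(\lceil n^2/P\rceil)$. The function $\Phi$ is defined in \eqref{eq:Phi}.}
\label{tbl}
\end{table}

\section{Communication Lower Bounds}\label{sec:LB}

A \emph{scheme} over a field consists of nonzero linear forms $u_i,v_i$ on $n_0\times n_0$ matrices and nonzero matrices $w_i$, for $i\in[r]=\{1,\dots,r\}$, such that
\[
AB=\sum_{i=1}^r u_i(A)\,v_i(B)\,w_i .
\]
Here $n_0\ge2$. Put $a=n_0^2$ and $\omega_0=\log_{n_0}r$. We call $(u_i)$, $(v_i)$, $(w_i)$ families $1,2,3$. Each spans a space of dimension $a$, and $r>a$. For $n=n_0^k$ and $x\in[r]^k$, let $u_x=u_{x_1}\otimes\dots\otimes u_{x_k}$, and define $v_x,w_x$ likewise. Then $k$ levels of recursion compute $AB=\sum_xm_xw_x$ from the $r^k=n^{\omega_0}$ \emph{products} $m_x=u_x(A)v_x(B)$.

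An \emph{implementation} is a straight-line program on $P$ processors, where $1\le P\le r^k$. Its values are of three kinds: linear forms in $A$, linear forms in $B$, and linear combinations of the symbols $m_x$. A processor may take linear combinations of values of one kind, form $m_x$ if it holds $u_x(A)$ and $v_x(B)$, or send a value as one word. At the end, each entry of $\sum_xm_xw_x$ must be held by a designated owner. Treating the $m_x$ as symbols is no restriction when they are linearly independent, as they are for Strassen's scheme and for any scheme from which no product can be removed. \emph{Recomputation} means forming a product more than once. Linear combinations may always be recomputed.

Let $W_p$ be the number of words that processor $p$ sends plus the number it receives. The \emph{cost} is $W=\max_pW_p$. Sends and receives are also both counted in the figure quoted above from \cite{CAPS}. We do not consider latency. Let $D_p$ be the number of input entries that $p$ holds at the start plus the number of outputs it owns, and let $D$ and $\bar D$ be the maximum and the mean of the $D_p$. The data are \emph{evenly distributed} if each processor has at most $\lceil n^2/P\rceil$ entries of each of the three matrices. Logarithms are binary unless a base is shown. Implied constants depend only on the scheme and on the small parameters $\eps,\eta$.

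For $S\subseteq[r]^k$, let $\rk_1(S),\rk_2(S),\rk_3(S)$ be the dimensions spanned by the $u_x$, the $v_x$ and the $w_x$ with $x\in S$. The first lemma adapts the rank argument of \cite{SDH} to recomputation.

\begin{lemma}\label{lem:access}
Let $S_p$ be the set of products formed by $p$, and $S'_p\subseteq S_p$ the set of those formed by no other processor. Put $X_p=\rk_1(S_p)+\rk_2(S_p)+\rk_3(S'_p)$. Then $X_p\le W+D$ for all $p$, and $\sum_pX_p\le P(W/2+\bar D)$.
\end{lemma}
\begin{proof}
Every linear form that $p$ holds is in the span of those it started with and those it received. Next, project all values of the third kind onto the coordinates in $S'_p$. A value held by another processor projects into the span of the projections of the values sent by $p$. The projected outputs are the rows of the matrix with columns $w_x$, $x\in S'_p$. Hence $\rk_3(S'_p)$ is at most the number of values of the third kind that $p$ sends, plus the number of outputs it owns. This proves the first claim. Each transmitted word has been charged to only one of its two ends, whereas $\sum_pW_p$ counts it twice. This proves the second.
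\end{proof}

For $j=1,2,3$, define the polytope
\[
\F_j=\Big\{f:[r]\to[0,1]\ \Big|\ \sum_{i\in I}f(i)\le1\text{ whenever $I$ is linearly independent in family $j$}\Big\}.
\]
It contains the constant $1/a$ and the indicator of each single index. For any real weights $f$, scanning family $j$ in order of decreasing weight and keeping each vector not yet spanned gives a \emph{greedy basis}. It is a basis of maximum weight, and vector $i$ is a combination of its members of weight at least $f(i)$.

The next lemma peels off one level of recursion. Slices of this kind are also used in \cite{JZS}.

\begin{lemma}\label{lem:slice}
Let $k\ge1$ and $\emptyset\ne S\subseteq[r]^k$. Put $S^i=\{x':(i,x')\in S\}$. Then $i\mapsto\rk_j(S^i)/\rk_j(S)$ belongs to $\F_j$.
\end{lemma}
\begin{proof}
Take $j=1$. If the $u_i$ with $i\in I$ are independent, then the spaces $u_i\otimes\operatorname{span}\{u_{x'}:x'\in S^i\}$, $i\in I$, form a direct sum inside $\operatorname{span}\{u_x:x\in S\}$.
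\end{proof}

\subsection{Strassen's Matrix Multiplication}\label{sec:strassen}

In this subsection $q=\omega_0/2=\log_47<3/2$, $\gamma=1/q$ and $\alpha=q-1$. Thus $2/5<\alpha<1/2$ and $4^{-\alpha}=4/7$. With $e_{11},\dots,e_{22}$ the matrix units, the scheme is
\[
\begin{array}{c|ccccccc}
i&1&2&3&4&5&6&7\\ \hline
u_i&A_{11}{+}A_{22}&A_{21}{+}A_{22}&A_{11}&A_{22}&A_{11}{+}A_{12}&A_{21}{-}A_{11}&A_{12}{-}A_{22}\\
v_i&B_{11}{+}B_{22}&B_{11}&B_{12}{-}B_{22}&B_{21}{-}B_{11}&B_{22}&B_{11}{+}B_{12}&B_{21}{+}B_{22}\\
w_i&e_{11}{+}e_{22}&e_{21}{-}e_{22}&e_{12}{+}e_{22}&e_{11}{+}e_{21}&e_{12}{-}e_{11}&e_{22}&e_{11}
\end{array}
\]
In each family the indices $2,\dots,7$ form three \emph{pairs}, and vector $1$ is the sum or difference of the two vectors in any pair:
\[
u:\ \{2,6\},\{3,4\},\{5,7\};\qquad v:\ \{2,5\},\{3,6\},\{4,7\};\qquad w:\ \{2,4\},\{3,5\},\{6,7\}.
\]
No two families share a pair. Each family spans four dimensions. So the rank of $J\subseteq[7]$ is the number of pairs that $J$ meets, plus one if $J$ contains the index $1$ or a whole pair.

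Write $\|t\|$ for the distance from a real number $t$ to the nearest integer.

\begin{lemma}\label{lem:strassen}
There is a constant $c>0$ such that, for all $k$, all nonempty $S\subseteq[7]^k$ and all $j\ne l$,
\[
|S|\le\rk_j(S)\,\rk_l(S)^{\alpha}\,e^{-c\|\log_4\rk_j(S)\|}.
\]
\end{lemma}
\begin{proof}
For $g\in\F_l$ and $\emptyset\ne J\subseteq[7]$, put $\kappa_J(g)=\sum_{i\in J}g(i)^\alpha/\rk_j(J)$. We first show that $\kappa_J(g)\le1$, with equality only if $J=\{i\}$ and $g(i)=1$, or $J=[7]$ and $g\equiv1/4$.

If a random independent set of family $l$ contains each $i\in J$ with probability $c_i>0$, then $\sum_{i\in J}c_ig(i)\le1$. Since $2\alpha<1$, concavity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\sum_{i\in J}g(i)^\alpha\le|J|\Big(\frac1{|J|}\sum_{i\in J}\sqrt{g(i)}\Big)^{2\alpha}\le|J|\Big(\frac1{|J|^2}\sum_{i\in J}\frac1{c_i}\Big)^{\alpha}.
\end{equation}
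There are four cases, according to the structure of $J$ in family $j$.
\begin{itemize}
\item \emph{$J$ is independent.} The claim follows from $g(i)+g(i')\le1$ for $i\ne i'$.
\item \emph{$J$ is dependent of rank $2$.} It consists of $1$ and a pair of family $j$, so it is independent in family $l$. Taking $c_i=1$ bounds the sum by $3^{1-\alpha}<3^{3/5}<2$.
\item \emph{$J$ is dependent of rank $3$.} We may enlarge it to the complement of a pair of family $j$. In family $l$, this set consists of $1$, one whole pair, and one member of each other pair. Deleting one of the first three elements at random gives probabilities $(\frac23,\frac23,\frac23,1,1)$. By \eqref{eq:cs} the sum is at most $5(0.26)^\alpha=\frac{20}7(1.04)^\alpha<3$.
\item \emph{$J$ has rank $4$.} In family $l$, with probability $4/7$ take $1$ and a random member of each pair. Otherwise take a random whole pair and a random member of each other pair. Every index is taken with probability $4/7$, so $\sum_ig(i)\le7/4$. By strict concavity $\sum_ig(i)^\alpha\le7\cdot4^{-\alpha}=4$, with equality only if $g\equiv1/4$.
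\end{itemize}
No $g$ satisfies two of the equality cases. By compactness there is $c_0\in(0,1)$ with the following property. For every $g\in\F_l$ there is a set $J_0$, either a singleton or $[7]$, such that $\kappa_J(g)\le1-c_0$ for all $J\ne J_0$.

Now let $f\in\F_j$. Decompose it into level sets as $f=\sum_Jt_J\mathbf 1_J/\rk_j(J)$ with $t_J\ge0$. The sum $\sum_Jt_J$ is the weight of a greedy basis, so it is at most $1$. With $\Delta=1-t_{J_0}$ we obtain
\begin{equation}\label{eq:base}
\sum_if(i)g(i)^\alpha=\sum_Jt_J\kappa_J(g)\le1-c_0\Delta .
\end{equation}
Each $f(i)$ is within $\Delta$ of $\mathbf 1_{J_0}(i)/\rk_j(J_0)\in\{0,\frac14,1\}$. The function $t\|\log_4t\|$ vanishes at these three points and is $2$-Lipschitz on $[0,1]$. Hence $f(i)\|\log_4f(i)\|\le2\Delta$. Put $c=c_0/28$. Since $e^{ct}\le1+2ct$ for $0\le t\le\frac12$,
\begin{equation}\label{eq:stable}
\sum_{i:f(i)>0}f(i)\,g(i)^\alpha\, e^{c\|\log_4f(i)\|}\le1-c_0\Delta+28c\Delta=1 .
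\end{equation}

The lemma now follows by induction on $k$, the case $k=0$ being trivial. Let $f(i)=\rk_j(S^i)/\rk_j(S)$ and $g(i)=\rk_l(S^i)/\rk_l(S)$, as in Lemma~\ref{lem:slice}. Apply the induction hypothesis to each nonempty $S^i$, use
\[
\|\log_4\rk_j(S^i)\|\ge\|\log_4\rk_j(S)\|-\|\log_4f(i)\|,
\]
and sum by \eqref{eq:stable}.
\end{proof}

\begin{theorem}\label{thm:strassen}
Consider any implementation of Strassen's scheme, with recomputation allowed.
\begin{enumerate}
\item[(a)] If each processor forms at most $\beta n^{\omega_0}/P$ products, then
\[
W\ge6\,\beta^{2/\omega_0-1}\frac{n^2}{P^{2/\omega_0}}-2\bar D .
\]
\item[(b)] With no assumption on the load,
\[
W\ge3\cdot2^{2/\omega_0}\frac{n^2}{P^{2/\omega_0}}-2D .
\]
\item[(c)] For every $\eta>0$ there is $\eps>0$ such that (a) holds with $6+\eps$ in place of $6$ whenever $\|\log_7(P/\beta)\|\ge\eta$.
\end{enumerate}
\end{theorem}
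\begin{proof}
Put $y_p=(|S_p|+|S'_p|)/2$. A product formed by one processor contributes $1$ to $\sum_py_p$, and a product formed by several contributes at least $1$. Hence $\sum_py_p\ge7^k$.

Fix $p$ with $S_p\ne\emptyset$. Put $\xi=\sqrt{\rk_1(S_p)\rk_2(S_p)}$ and $t=\rk_3(S'_p)/\xi$. The geometric mean of the cases $(j,l)=(1,2),(2,1)$ of Lemma~\ref{lem:strassen} gives $|S_p|\le\xi^q$. The cases $(3,1),(3,2)$, applied to $S'_p$, give $|S'_p|\le t\xi^q$. Therefore
\begin{equation}\label{eq:chain}
y_p\le\xi^q\,\frac{1+\min(t,1)}2\le\xi^q\Big(\frac{2+t}3\Big)^q\le\Big(\frac{X_p}3\Big)^q .
\end{equation}
The middle inequality is clear for $t\ge1$. For $t<1$ it follows from $(1-\frac{1-t}3)^q\ge1-\frac q3(1-t)$ and $q<3/2$. It is strict unless $t=1$. The last inequality is $2\xi\le\rk_1(S_p)+\rk_2(S_p)$.

(a) Let $L=\beta7^k/P$. Since $y_p\le L$,
\begin{equation}\label{eq:lin}
X_p\ge3y_p^{\gamma}\ge3y_pL^{\gamma-1}.
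\end{equation}
Summing gives $\sum_pX_p\ge3\cdot7^kL^{\gamma-1}=3P\beta^{\gamma-1}n^2/P^\gamma$. Now apply Lemma~\ref{lem:access}.

(b) If every $y_p$ is at most $2\cdot7^k/P$, the argument for (a) applies with $\beta=2$. Otherwise some $p$ has $W+D\ge X_p\ge3(2\cdot7^k/P)^\gamma$.

(c) Note that $\|\log_7L\|=\|\log_7(P/\beta)\|$. It suffices to gain a fixed factor in \eqref{eq:lin} when $\|\log_7L\|\ge\eta$. If this were impossible, there would be a sequence of such instances with $y_p>0$ and $X_p/(3y_pL^{\gamma-1})\to1$. Then $y_p/L\to1$, and all the terms of \eqref{eq:chain} have ratios tending to $1$. The middle inequality forces $t\to1$, and the last then forces $\rk_1(S_p)/\rk_2(S_p)\to1$. So $\rk_1(S_p)^q/L\to1$, that is, $\log_4\rk_1(S_p)-\log_7L\to0$. On the other hand $|S_p|\ge y_p$, so Lemma~\ref{lem:strassen} forces $\|\log_4\rk_1(S_p)\|\to0$. This contradicts $\|\log_7L\|\ge\eta$.
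\end{proof}

\subsection{Strassen-like Matrix Multiplication}\label{sec:general}

Fix any scheme. For $s\in[0,\infty)^3$ and $f=(f_1,f_2,f_3)\in\F=\F_1\times\F_2\times\F_3$, write $|s|=s_1+s_2+s_3$ and $f^s(i)=\prod_jf_j(i)^{s_j}$, with $0^0=1$. Define
\[
\Lambda(\mu,s)=\max_{f\in\F}\sum_{i=1}^r\mu_if^s(i),\qquad\lambda(s)=\min_\mu\Lambda(\mu,s),
\]
where $\mu$ ranges over the probability distributions on $[r]$. These quantities involve only the base case. The bound we are after is
\begin{equation}\label{eq:Phi}
\Phi(n,P)=\sup_{s\ne0}\big(P\lambda(s)^k\big)^{-1/|s|}.
\end{equation}
Equivalently, $\Phi(n,P)=2^{k\delta(\rho)}$, where $\rho=(\log P)/k$ and
\[
\delta(\rho)=\sup_{s\ne0}\frac{-\log\lambda(s)-\rho}{|s|}.
\]
Indicators of single indices show that $\Lambda(\mu,s)\ge\max_i\mu_i$, and constants show that $\Lambda(\mu,s)\ge a^{-|s|}$. Hence
\begin{equation}\label{eq:trivial}
0\le-\log\lambda(s)\le\min(\log r,\ |s|\log a).
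\end{equation}
So $\delta$ is finite, nonnegative, convex and nonincreasing on $[0,\infty)$. For $\rho\le\log r$, inserting \eqref{eq:trivial} and maximizing at $|s|=\omega_0/2$ gives $\delta(\rho)\le\log a-2\rho/\omega_0$. That is, $\Phi\le n^2/P^{2/\omega_0}$.

The next lemma plays the part that the Loomis--Whitney inequality plays for classical multiplication \cite{ITT}.

\begin{lemma}\label{lem:LW}
For all $\mu$, $s$ and $S\subseteq[r]^k$,
\[
\mu^{\otimes k}(S)\le\Lambda(\mu,s)^k\prod_{j}\rk_j(S)^{s_j}.
\]
Consequently, if $N$ sets cover $[r]^k$ and all their ranks are at most $X$, then $N\ge\lambda(s)^{-k}X^{-|s|}$ for all $s$.
\end{lemma}
\begin{proof}
Use induction on $k$. The cases $k=0$ and $S=\emptyset$ are trivial. With $f\in\F$ given by Lemma~\ref{lem:slice},
\[
\mu^{\otimes k}(S)=\sum_i\mu_i\,\mu^{\otimes(k-1)}(S^i)\le\Lambda(\mu,s)^{k-1}\prod_j\rk_j(S)^{s_j}\sum_i\mu_if^s(i),
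\]
and the last sum is at most $\Lambda(\mu,s)$. For the consequence, choose $\mu$ attaining $\lambda(s)$ and sum over the cover.
\end{proof}

We next show that $\Phi$ exceeds the local data size $n^2/P$ by a power of $P$. We use Kempf's criterion \cite{Kempf}: if a semisimple group over an algebraically closed field acts linearly, and the stabilizer of a vector lies in no proper parabolic subgroup, then the orbit of that vector is closed. Its application to the matrix multiplication tensor is known; see \cite[Proposition~5.2]{BI}.

\begin{lemma}\label{lem:gap}
We have $\delta(0)=\log a$, and the right derivative $-\theta$ of $\delta$ at $0$ satisfies $2/\omega_0\le\theta<1$. In particular $\Phi(n,P)\ge n^2/P^\theta$.
\end{lemma}
\begin{proof}
It suffices to find $\mu$ and $\sigma>1$ such that $\Lambda(\mu,s)\le a^{-\sigma}$ for $s=(\sigma/3,\sigma/3,\sigma/3)$. Then $\log a-\rho/\sigma\le\delta(\rho)\le\log a-2\rho/\omega_0$ on $[0,\log r]$, and convexity gives the rest.

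\emph{Step 1: reduction to a closed orbit.} Extending the field changes no ranks, so assume it is algebraically closed. Put $t_i=u_i\otimes v_i\otimes w_i$, and identify $T=\sum_it_i$ with the trilinear form $\tr(ABC)$. The group $\Gamma=SL_a\times SL_a\times SL_a$ acts on such tensors. The stabilizer of $T$ contains the maps
\[
(A,B,C)\mapsto(XAY^{-1},\,YBZ^{-1},\,ZCX^{-1}),\qquad X,Y,Z\in SL_{n_0},
\]
which act irreducibly on each of the three spaces. By Kempf's criterion, $\Gamma T$ is closed.

The closure of the orbit of the tuple $(t_1,\dots,t_r)$ contains a closed orbit. A tuple $(\bar t_i)$ in that orbit consists of tensors of rank at most one, and its sum lies in $\Gamma T$. Choose it so that the sum is $T$. Its nonzero terms then form a scheme. The rank of an index set in family $j$ is the rank of the $j$th flattenings of its terms placed side by side. This rank is invariant under $\Gamma$ and cannot increase in a limit. So independent sets of the new scheme are independent in the old one, and every $f\in\F$ restricts to an admissible triple for the new scheme. A distribution $\mu$ that works for the new scheme therefore works for the old. We may thus assume that the orbit of $(t_1,\dots,t_r)$ is closed.

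\emph{Step 2: choice of $\mu$.} Let $\mathcal P_j\subset\mathbb R^r$ be the convex hull of the indicator vectors of the bases in family $j$. We claim that the relative interiors of $\mathcal P_1,\mathcal P_2,\mathcal P_3$ have a common point.

If not, separate the diagonal subspace from the relative interior of $\mathcal P_1\times\mathcal P_2\times\mathcal P_3$. This gives integer weights $\phi_1,\phi_2,\phi_3$ on $[r]$ with $\phi_1+\phi_2+\phi_3=0$, such that the functional $(\phi_1,\phi_2,\phi_3)$ is nonpositive and not identically zero on the product. Let $h_j$ be the weight of a greedy basis for $\phi_j$, so that $h_1+h_2+h_3\le0$. After scaling, $a$ divides each $h_j$.

Let $g(\tau)\in\Gamma$ multiply each vector $i$ of the $j$th greedy basis by $\tau^{\phi_j(i)-h_j/a}$. Let $u_i^\circ$ be the part of the expansion of $u_i$ that uses basis vectors of weight exactly $\phi_1(i)$, and define $v_i^\circ,w_i^\circ$ likewise. By the greedy property,
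\[
g(\tau)t_i=\tau^{-(h_1+h_2+h_3)/a}\big(u_i^\circ\otimes v_i^\circ\otimes w_i^\circ+O(\tau)\big).
\]
The tuple has a limit as $\tau\to0$, and the limit lies in its orbit. Hence no term tends to zero, $h_1+h_2+h_3=0$, and the limit families have the same bases as the original ones. Vector $i$ of the $j$th limit family is homogeneous of weight $\phi_j(i)$. So every basis in family $j$ has total weight $h_j$. The functional then vanishes on the whole product, a contradiction.

Let $a\mu$ be a common point. It is a combination, with strictly positive coefficients, of all the bases of any one family. In particular $\mu$ is a probability distribution with every $\mu_i>0$. Write $\E$ for expectation under $\mu$. For $f\in\F$ put $F_j=af_j$. Then $\E F_j\le1$, with equality only if all bases in family $j$ have $f_j$-weight $1$.

\emph{Step 3: the case of equality.} Suppose that $F_1=F_2=F_3=F$ and $\E F=1$. Fix a basis in one family. If vector $i$ has a nonzero coefficient on basis vector $i'$, exchanging the two gives another basis, so $F(i)=F(i')$. Hence each of the three spaces is the direct sum of the spans of the level sets of $F$.

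If $F$ is not constant, $T$ is therefore a nontrivial direct sum. This gives splittings $\mathcal A'\oplus\mathcal A''$, $\mathcal B'\oplus\mathcal B''$, $\mathcal C'\oplus\mathcal C''$ of the matrix algebra into nonzero parts, with
\[
\mathcal A'\mathcal B''=\mathcal A''\mathcal B'=0,\qquad\mathcal C''\mathcal A'=\mathcal C'\mathcal A''=0 .
\]
An element of $\mathcal A''$ that annihilates $\mathcal B''$ annihilates every matrix, and so is zero. Thus $\mathcal A'$ is exactly the left annihilator of $\mathcal B''$. Likewise it is exactly the right annihilator of $\mathcal C''$. So it is a proper nonzero two-sided ideal, which is impossible. Hence $F\equiv1$.

\emph{Step 4: raising the exponent.} Put
\[
\psi=\sum_j(1-\E F_j)+\sum_{j<l}\max_i|F_j(i)-F_l(i)|.
\]
This is a positively homogeneous function of $(F_j-1)_j$, which ranges over a polytope containing $0$. By Step 3 it is positive except at $0$. The cone generated by a polytope containing $0$ is closed, so $|F_j(i)-1|\le C\psi$ for a constant $C$. The geometric mean $G=(F_1F_2F_3)^{1/3}$ then also satisfies $|G-1|\le C\psi$.

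For three numbers in $[0,a]$, the arithmetic mean exceeds the geometric mean by at least $(\sqrt{\max}-\sqrt{\min})^2/3\ge(\max-\min)^2/(12a)$. Since every $\mu_i>0$ and $0\le1-\E F_j\le1$, it follows that $1-\E G\ge c'\psi^2$ for a constant $c'>0$. For $0<\eps\le\min(1,c'/C^2)$, the inequality $G^\eps\le1+\eps(G-1)$ gives
\[
\E G^{1+\eps}\le\E G+\eps\,\E(G-1)^2+\eps\,\E(G-1)\le1-c'\psi^2+\eps C^2\psi^2\le1 .
\]
This is the required bound, with $\sigma=1+\eps$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every scheme, every implementation without recomputation has $W\ge\Phi(n,P)-D$. If the data are evenly distributed and $P$ exceeds a constant depending on the scheme, then $W=\Omega(\Phi(n,P))$.
\end{theorem}
\begin{proof}
The sets $S_p=S'_p$ cover $[r]^k$, and by Lemma~\ref{lem:access} all their ranks are at most $W+D$. Lemma~\ref{lem:LW} gives $W+D\ge\Phi$.

Let the data be evenly distributed. If $P\le n^2$, then $D\le6n^2/P$, which by Lemma~\ref{lem:gap} is at most $\Phi/2$ once $P^{1-\theta}\ge12$. If $P>n^2$, then $D\le3$. Also $W\ge1$, since no processor starts with a whole row of $A$. So $W\ge\max(\Phi-3,1)\ge\Phi/4$.
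\end{proof}

\section{Attaining the Lower Bounds}\label{sec:UB}

\subsection{Strassen's Matrix Multiplication}

For $\beta=1$, the algorithm below is the known one that performs all the top levels of the recursion in a single exchange \cite{MT,CKKLPS}. For $\beta>1$ we shift the additions toward processors that do not multiply.

\begin{theorem}\label{thm:strassenUB}
Let $P=\beta7^\ell\le n$ with $1\le\beta\le2$, and let the data be evenly distributed. Strassen's scheme has an implementation without recomputation in which each processor forms at most $\beta n^{\omega_0}/P$ products, performs $O(n^{\omega_0}/P)$ operations, and
\[
W\le6\,\beta^{2/\omega_0-1}\frac{n^2}{P^{2/\omega_0}}+O\!\left(\frac{n^2}P\right).
\]
\end{theorem}
\begin{proof}
The top $\ell$ levels produce $7^\ell$ subproblems on blocks of $h=n^2/4^\ell$ entries. Give each subproblem to its own processor, called a worker. A worker receives $2h$ words and sends $h$.

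Each of the $h$ positions in a block is handled by one processor. The handler gathers the $2\cdot4^\ell$ input entries at that position, encodes them, and sends $2\cdot7^\ell$ words to the workers. It later receives $7^\ell$ words, decodes them, and delivers $4^\ell$ outputs. This takes $O(7^\ell)$ operations.

Give each worker at most $\lceil(2-\beta)h/P\rceil$ positions and each other processor at most $\lceil2h/P\rceil$. Before rounding, these quotas sum to $h$. Gathering, delivering and rounding cost each processor $O(n^2/P+P)=O(n^2/P)$ words. The remaining cost is $3h+3(2-\beta)h/\beta=6h/\beta$ for a worker, and $6h/\beta$ for any other processor. Finally, $4^\ell=(P/\beta)^{2/\omega_0}$.
\end{proof}

The case $\beta=2$ matches Theorem~\ref{thm:strassen}(b). For these $P$, the unrestricted optimum is thus reached with half of the processors doing no multiplications.

\subsection{Strassen-like Matrix Multiplication}

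We first prove a converse to Lemma~\ref{lem:LW}. The random choice in its proof is the type covering argument \cite{Berger,CK}.

\begin{lemma}\label{lem:cover}
For every $\eta>0$ there is an integer $b$ with the following property. For each $\rho\in[0,\log r]$, the set $[r]^b$ has a partition into at most $2^{b(\rho+\eta)}$ parts, each of size at most $(r2^{-\rho})^b$ and with all three ranks at most $2^{b(\delta(\rho)+\eta)}$.
\end{lemma}
\begin{proof}
Put $\zeta=\eta/4$. For now fix any $\rho\ge0$, and write $\delta=\delta(\rho)$.

\emph{Step 1: sets of small rank.} If $g_1,\dots,g_b\in\F_j$, then
\begin{equation}\label{eq:tile}
\rk_j\Big\{x\in[r]^b:\prod_tg_t(x_t)\ge1/d\Big\}\le d .
\end{equation}
To see this, expand the $t$th factor in a greedy basis for $g_t$. Only tensor products of basis vectors with product weight at least $1/d$ occur. All tensor products of basis vectors together have weight at most $1$, so at most $d$ of them occur.

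\emph{Step 2: a good channel.} A \emph{channel} consists of a finite set $Z$, a triple $f_z=(f_{z,1},f_{z,2},f_{z,3})\in\F$ for each $z\in Z$, and conditional probabilities $\kappa(z\mid i)$. We require $f_{z,j}(i)>0$ for all $j$ whenever $\kappa(z\mid i)>0$. Given a distribution $\nu$ on $[r]$, draw $i$ from $\nu$ and $z$ from $\kappa(\cdot\mid i)$. Let $y_0$ be the mutual information of $i$ and $z$, and let $y_j=-\E\log f_{z,j}(i)$ for $j=1,2,3$. We claim that some channel has
\begin{equation}\label{eq:good}
y_0<\rho+\zeta,\qquad y_j<\delta+\zeta\quad(j=1,2,3).
\end{equation}

The attainable vectors $(y_0,\dots,y_3)$ form a convex set, because two channels can be mixed on the disjoint union of their sets $Z$. If the claim fails, separation gives a nonzero vector $(s_0,s)\ge0$ such that every channel has
\[
s_0y_0+\sum_{j=1}^3s_jy_j\ge s_0(\rho+\zeta)+|s|(\delta+\zeta).
\]
The channel with $z=i$ and $f_{z,j}=\mathbf 1_{\{z\}}$ has $y_1=y_2=y_3=0$. So $s_0>0$, and we normalize to $s_0=1$.

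Apply the minimax theorem to the definition of $\lambda(s)$, over the convex hull of the compact set $\{f^s:f\in\F\}$. It gives finitely many $f_z\in\F$ and probabilities $\pi_z>0$ with
\[
Y_i:=\sum_z\pi_zf_z^s(i)\ge\lambda(s)\qquad\text{for every }i .
\]
Where $s_j=0$, we may take $f_{z,j}\equiv1/a$. Put $\kappa(z\mid i)=\pi_zf_z^s(i)/Y_i$. This is a channel. Since relative entropy is nonnegative, $y_0\le\E\log(\kappa(z\mid i)/\pi_z)$. Hence
\[
y_0+\sum_{j=1}^3s_jy_j\le-\E\log Y_i\le-\log\lambda(s)\le\rho+|s|\delta,
\]
a contradiction. This proves the claim. For a fixed channel, \eqref{eq:good} is an open condition on $\nu$. By compactness, finitely many channels serve all $\nu$.

\emph{Step 3: covering.} The \emph{type} of a word is its empirical distribution of letters. Fix a type $\nu$ of words in $[r]^b$ and a channel serving it. Round $\nu_i\kappa(z\mid i)$ to a joint type $J$ with denominator $b$, the same marginal $\nu$, and no larger support. This changes $y_0,\dots,y_3$ by $o(1)$ as $b\to\infty$, uniformly in $\nu$.

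Choose $\mathbf z\in Z^b$ uniformly among the words whose type is the second marginal of $J$. A type class of entropy $H$ over an alphabet of size $e$ has between $(b+1)^{-e}2^{bH}$ and $2^{bH}$ elements. So a given $x$ of type $\nu$ has joint type $J$ with $\mathbf z$ with probability at least $2^{-b(\rho+\zeta+o(1))}$. For large $b$, such an $x$ lies in
\[
\Big\{x:\prod_tf_{\mathbf z_t,j}(x_t)\ge2^{-b(\delta+\eta)}\text{ for }j=1,2,3\Big\}.
\]
By \eqref{eq:tile}, the ranks of this set are at most $2^{b(\delta+\eta)}$. There are at most $r^b$ words $x$, so $2^{b(\rho+\zeta+o(1))}$ independent choices of $\mathbf z$ cover all words of type $\nu$ with positive probability. There are at most $(b+1)^r$ types. For all large $b$, we thus cover $[r]^b$ by at most $2^{b(\rho+2\zeta)}$ such sets.

\emph{Step 4: uniformity and sizes.} Choose one $b\ge1/\zeta$ that works for all multiples of $\zeta$ in $[0,\log r+\zeta]$. Given $\rho$, round it up to such a multiple. Since $\delta$ is nonincreasing, we get a cover by at most $2^{b(\rho+3\zeta)}$ sets with the required ranks. Make the sets disjoint, and cut them into pieces of size at most $\lfloor(r2^{-\rho})^b\rfloor$. This adds at most $2\cdot2^{b\rho}$ parts, so the total is at most $2^{b(\rho+4\zeta)}$.
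\end{proof}

\begin{theorem}\label{thm:upper}
Fix a scheme and $\eps>0$. For all $n=n_0^k$, all $P\le n^{\omega_0}$ and all even distributions of the data, there is an implementation without recomputation in which each processor performs $O(n^{\omega_0}/P)$ operations and $W=O(P^\eps\Phi(n,P))$.
\end{theorem}
\begin{proof}
Assume $P>1$. We use the following observation. If the gates of a circuit with bounded fan-in and fan-out are assigned to processors, each processor communicates $O(1)$ words for each gate, input or output that it holds.

\emph{Step 1: cost $O(2^{3\eta k}\Phi)$ for any fixed $\eta>0$.} Take the partition $R_1,\dots,R_K$ of Lemma~\ref{lem:cover} for $\rho=(\log P)/k$, and let $d$ be the largest rank of a part. Put $N=\lfloor k/b\rfloor$. The last $k-bN<b$ levels only replace scalars by blocks of bounded size, and we suppress them. We have
\[
K^N\le2^{\eta k}P,\qquad d^N\le2^{\eta k}\Phi .
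\]
Factor the matrix with rows $u_x$, $x\in R_z$, as $H_zE_z$, where the rows of $E_z$ are a basis chosen among these $u_x$. Then $H_z$ is the identity or has more rows than columns. Stack the $E_z$ into a matrix $E$. It has $a^b$ columns and between $a^b$ and $Kd$ rows. Do the same for the other two families.

For $\mathbf z\in[K]^N$, \emph{task} $\mathbf z$ forms the products in $R_{\mathbf z_1}\times\dots\times R_{\mathbf z_N}$. The operands of all tasks from $A$ are the entries of $E^{\otimes N}A$, with $A$ viewed as a vector. Applying one Kronecker factor at a time computes them by a bounded-degree circuit of size $O((N+1)(Kd)^N)$. Task $\mathbf z$ receives at most $d^N$ of them and applies $H_{\mathbf z_1}\otimes\dots\otimes H_{\mathbf z_N}$. Each factor other than the identity lengthens the vector by a factor of at least $1+1/d$. So this work is linear in the number of products in the task. The matrix $B$ is treated in the same way. For the output we use the transposed maps of family $3$: each task returns at most $d^N$ words, and a third circuit combines them.

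Spread the gates of the three circuits evenly. Sort the tasks by size and deal them out cyclically. A task has $O(r^k2^{-\rho bN})=O(r^k/P)$ products. So each processor gets at most $\lceil K^N/P\rceil$ tasks, with $O(r^k/P)$ products in total. Its communication, and its work on the three circuits, are both $O((N+1)2^{2\eta k}\Phi)=O(2^{3\eta k}\Phi)$.

\emph{Step 2: cost $O(P^{2\eps}\Phi)$.} By Lemma~\ref{lem:gap}, choose $\rho_0\in(0,\log r)$ with $\delta(\rho)\le\log a-(\theta-\eps)\rho$ on $[0,\rho_0]$. Put
\[
\eta=\eps\rho_0/3,\qquad k'=\min\big(k,\lceil(\log P)/\rho_0\rceil\big).
\]
Then $2^{3\eta k'}=O(P^\eps)$ and $P\le r^{k'}$. If $k'=k$, Step 1 suffices. Otherwise apply Step 1 to the top $k'$ levels, with scalars replaced by blocks of $a^{k-k'}$ entries that are multiplied locally by the scheme. Since $(\log P)/k'\le\rho_0$, the cost is
\[
O\big(P^\eps a^{k-k'}\,2^{k'\delta((\log P)/k')}\big)=O\big(P^{2\eps}n^2/P^\theta\big)=O(P^{2\eps}\Phi).
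\]
Moving the data into and out of blocks fits within this bound. Each processor performs $O(r^k/P+P^{2\eps}\Phi)$ operations.

\emph{Step 3: arithmetic.} If $P^{2\eps}\Phi\le r^k/P$, the operation count is as claimed. Otherwise use instead the usual circuit of the scheme, which has bounded degree and size $O(r^k)$, and spread its gates evenly. Work and communication are then $O(r^k/P)=O(P^{2\eps}\Phi)$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\section{Limits of Strong Scaling}\label{sec:scaling}

Theorems~\ref{thm:lower} and~\ref{thm:upper} identify $\Phi$ as the optimal cost, up to a factor $P^\eps$. We first decide when it agrees with the expression in \cite{BDHLS}.

\begin{corollary}\label{cor:dichotomy}
Suppose that
\begin{equation}\label{eq:cond}
\text{for some $s\ge0$ with $|s|=\omega_0/2$,}\qquad\sum_{i=1}^rf^s(i)\le1\quad\text{for all }f\in\F .
\end{equation}
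Then $\Phi(n,P)=n^2/P^{2/\omega_0}$ for all $P\le n^{\omega_0}$. If \eqref{eq:cond} fails, then for each $c\in(0,\omega_0)$ there is $\eps>0$ such that, for $P=\lceil n^c\rceil$ and evenly distributed data, the scheme can be implemented without recomputation with $O(n^{\omega_0}/P)$ operations per processor and
\[
W=O\big(n^2/P^{2/\omega_0+\eps}\big).
\]
\end{corollary}
\begin{proof}
Since $\Lambda(\mu,s)\ge\max_i\mu_i$, we have $\lambda(s)=1/r$ exactly when the uniform distribution gives $\Lambda=1/r$. So \eqref{eq:cond} says that $\lambda(s)=1/r$ for some $s$ with $|s|=\omega_0/2$. Substituting this $s$ in \eqref{eq:Phi} proves the first claim.

Conversely, suppose that $\delta(\rho)=\log a-2\rho/\omega_0$ for some $\rho\in(0,\log r)$. The function $\sigma\mapsto(\min(\log r,\sigma\log a)-\rho)/\sigma$ increases strictly up to $\sigma=\omega_0/2$ and decreases strictly afterwards. By \eqref{eq:trivial}, a maximizing sequence for $\delta(\rho)$ has $|s|\to\omega_0/2$ and $\lambda(s)\to1/r$. Now $\Lambda$ is a supremum, over strictly positive $f$, of continuous functions of $(\mu,s)$, and $\mu$ ranges over a compact set. So $\lambda$ is lower semicontinuous, and a limit point of the sequence satisfies \eqref{eq:cond}.

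Thus if \eqref{eq:cond} fails, $\delta(\rho)<\log a-2\rho/\omega_0$ at $\rho=c\log n_0$. Apply Theorem~\ref{thm:upper}.
\end{proof}

For the classical scheme, \eqref{eq:cond} holds with $s=(\frac12,\frac12,\frac12)$, by the weighted Loomis--Whitney inequality. For Strassen's scheme it holds with $s=(1,\omega_0/2-1,0)$, by \eqref{eq:base}.

Suppose instead that $u_i$ and $u_{i'}$ are proportional for some $i\ne i'$. Take $f_1=\mathbf 1_{\{i,i'\}}$ and $f_2=f_3=\frac12\mathbf 1_{\{i,i'\}}$. Then \eqref{eq:cond} requires $s_2+s_3\ge1$. If each of the three families has such a repetition, it requires $|s|\ge3/2$, and so it fails whenever $\omega_0<3$. For example, Kauers, Moosbauer and Wood \cite{KMW} observe repeated factors in the $6\times6$ scheme of Moosbauer and Poole, which has $153$ products, and use them to reduce arithmetic. The Kronecker product of that scheme with its two cyclic rotations has a repetition in every family. The second case of Corollary~\ref{cor:dichotomy} therefore applies to it. There is no conflict with \cite{BDHLS,SHS}, since our implementation changes the computation graph.

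We now limit each local memory to $M$ words, where $M\le n^2$. Define
\[
\Pi(M)=\sup_{s\ge0}\ \lambda(s)^{-k}M^{-|s|}.
\]
For real $P\ge1$, we have $\Phi(n,P)\le M$ exactly when $P\ge\Pi(M)$. As $\delta$ is continuous and $\delta(0)=\log a$, it follows that $\Phi(n,\Pi(M))=M$.

\begin{corollary}\label{cor:scaling}
Fix a scheme and $\eps>0$. Consider implementations without recomputation and with evenly distributed data.
\begin{enumerate}
\item[(a)] With local memory $M$, every implementation has $W\ge M(\Pi(2M)/P-1)$. Here $\Pi(2M)=n^{-o(1)}\Pi(M)$, uniformly in $M$.
\item[(b)] For $n^2/M\le P\le\Pi(M)$, there is an implementation with local memory $O(n^\eps M)$, with $O(n^{\omega_0+\eps}/P)$ operations per processor, and with $W=O(n^\eps M\Pi(M)/P)$.
\item[(c)] For sufficiently large $P\ge\Pi(M)$, every implementation has $W=\Omega(M(\Pi(M)/P)^\theta)$, whatever its memory. Here $\theta<1$ is the constant of Lemma~\ref{lem:gap}.
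\end{enumerate}
\end{corollary}
\begin{proof}
(a) As in \cite{ITT}, cut the execution of each processor into at most $W/M+1$ segments, each communicating at most $M$ words. The forms used in a segment are spanned by those in memory at its start and those received during it. The products formed in it reach the outputs only through the values sent during it and those in memory at its end. By the argument of Lemma~\ref{lem:access}, these products have all three ranks at most $2M$. Lemma~\ref{lem:LW} gives $P(W/M+1)\ge\Pi(2M)$.

Moreover, $(\log\Pi(M))/k$ is the value at $t=(\log M)/k$ of the function $\sup_s(-\log\lambda(s)-|s|t)$. This function is finite, convex and lower semicontinuous on $[0,\infty)$, and it vanishes for $t\ge\log a$. It is therefore uniformly continuous, which gives the estimate for $\Pi(2M)$.

(b) Write $\Pi=\Pi(M)$. Use the tasks from Step 1 of the proof of Theorem~\ref{thm:upper}, with $\rho=(\log\Pi)/k$. Then $K^N\le2^{\eta k}\Pi$ and $d^N\le2^{\eta k}M$. The tasks are the leaves of a $K$-ary tree of depth $N$. A node at depth $t$ holds vectors of length at most $\min(n^2,d^ta^{b(N-t)})$, again ignoring the blocks of bounded size.

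We traverse the tree as in \cite{CAPS}. Let $\ell\le N$ be least with $K^\ell\ge P$, and let $\ell=N$ if there is none. Traverse the top $N-\ell$ levels depth first and the other $\ell$ levels breadth first. Spread every vector evenly over the processors.

A depth-first vector has length at most $n^2\le PM$. A breadth-first level has total length at most $K^\ell d^N\le KPd^N$, because $Kd\ge a^b$. Each batch gives a processor at most $K$ tasks, and a task can be evaluated depth first in $O((N+1)d^N)$ words. So the memory is $O((N+1)2^{\eta k}M)$.

There are $K^{N-\ell}\le2^{\eta k}\Pi/P$ batches, and $O((N+1)K^{N-\ell})$ steps in the traversal. Each step costs a processor $O(2^{\eta k}M)$ words and operations, apart from the tasks. Each task costs $O(r^k/\Pi)$ operations. Finally, $M\Pi=\Pi\,\Phi(n,\Pi)\le n^2\Pi^{1-2/\omega_0}\le r^k$. Taking $\eta$ small gives all three bounds.

(c) By convexity, every slope of $\delta$ is at least $-\theta$. So $\Phi(n,P)\ge M(\Pi(M)/P)^\theta$, and Theorem~\ref{thm:lower} applies.
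\end{proof}

Up to factors $n^\eps$, the optimal cost is thus proportional to $1/P$ from $P_{\min}=n^2/M$ to $P_{\max}=\Pi(M)$, and it decays more slowly after that. Since $\Phi\le n^2/P^{2/\omega_0}$, we always have $P_{\max}\le P_{\min}^{\omega_0/2}$, which is the endpoint given in \cite{BDHLS}. Equality holds under \eqref{eq:cond}. If \eqref{eq:cond} fails and $M=n^c$ with $0<c<2$ fixed, the strict inequality for $\delta$ in the proof of Corollary~\ref{cor:dichotomy} makes $P_{\max}$ smaller by a power of $n$.

\section{Extensions and Open Problems}\label{sec:ext}

The proof of Theorem~\ref{thm:strassen} uses only the pattern of linear dependencies in the three families. It therefore applies to every scheme equivalent to Strassen's under changes of basis, including Winograd's variant \cite{deGroote}.

Our bounds subtract the data that a processor holds, whereas the Strassen theorem in \cite{BDHLS} states no hypothesis on the inputs. (Its restatement in \cite{CAPS} assumes one copy of them.) Once the additions are free, some such hypothesis is necessary. If every processor holds both inputs, only family $3$ causes communication, and the communication bounds above can be rerun with $s$ restricted to $(0,0,s_3)$. For Strassen's scheme, condition \eqref{eq:cond} then fails: the weight $1/2$ on a dependent triple gives $3/\sqrt7>1$.

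For a general scheme we have excluded recomputation. The bound $W+D\ge(P\lambda(s)^k)^{-1/|s|}$ survives recomputation when $s_3=0$, because its proof then does not use family $3$. We do not know whether all of $\Phi$ does.

Two quantitative questions remain. One is whether the factor $P^\eps$ in Theorem~\ref{thm:upper} can be reduced to a power of $\log P$ or to a constant. The other is to find the exact constant for Strassen's scheme at the remaining values of $P$. By Theorems~\ref{thm:strassen}(c) and~\ref{thm:strassenUB}, it depends on the fractional part of $\log_7(P/\beta)$.

\begin{thebibliography}{99}\small

\bibitem{ABGKR} H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse. Tight memory-independent parallel matrix multiplication communication lower bounds. arXiv:2205.13407, 2022.

\bibitem{CAPS} G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz. Communication-optimal parallel algorithm for Strassen's matrix multiplication. In \emph{SPAA}, 2012. arXiv:1202.3173.

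\bibitem{BDHLS} G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz. Strong scaling of matrix multiplication algorithms and memory-independent communication lower bounds. arXiv:1202.3177, 2012.

\bibitem{Berger} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{BD} G. Bilardi and L. De Stefani. The I/O complexity of Strassen's matrix multiplication with recomputation. In \emph{WADS}, 2017.

\bibitem{BI} P. B\"urgisser and C. Ikenmeyer. Geometric complexity theory and tensor rank. arXiv:1011.1350, 2010.

\bibitem{CKKLPS} K. Censor-Hillel, P. Kaski, J. H. Korhonen, C. Lenzen, A. Paz, and J. Suomela. Algebraic methods in the congested clique. arXiv:1503.04963, 2015.

\bibitem{CDKSY} M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068, 2013.

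\bibitem{CK} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{deGroote} H. F. de Groote. On varieties of optimal algorithms for the computation of bilinear mappings II: Optimal algorithms for $2\times2$-matrix multiplication. \emph{Theoret. Comput. Sci.} 7 (1978), 127--148.

\bibitem{DR} J. Demmel and A. Rusciano. Parallelepipeds obtaining HBL lower bounds. arXiv:1611.05944, 2016.

\bibitem{ITT} D. Irony, S. Toledo, and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.} 64 (2004), 1017--1026.

\bibitem{JZS} C. Ju, Y. Zhang, and E. Solomonik. Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products. arXiv:2107.09834, 2021.

\bibitem{KMW} M. Kauers, J. Moosbauer, and I. Wood. Exploiting the structure in tensor decompositions for matrix multiplication. arXiv:2602.11041, 2026.

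\bibitem{Kempf} G. R. Kempf. Instability in invariant theory. \emph{Ann. of Math.} 108 (1978), 299--316.

\bibitem{MT} W. F. McColl and A. Tiskin. Memory-efficient matrix multiplication in the BSP model. \emph{Algorithmica} 24 (1999), 287--297.

\bibitem{NS} R. Nissim and O. Schwartz. Revisiting the I/O-complexity of fast matrix multiplication with recomputations. In \emph{IPDPS}, 2019, 482--490.

\bibitem{SHS} J. Scott, O. Holtz, and O. Schwartz. Matrix multiplication I/O-complexity by path routing. In \emph{SPAA}, 2015.

\bibitem{SDH} E. Solomonik, J. Demmel, and T. Hoefler. Communication lower bounds of bilinear algorithms for symmetric tensor contractions. arXiv:1707.04618, 2017.

\end{thebibliography}
\end{document}
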